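# The Cost of an Unknown Stability Margin in Differentially Private Identification of ARX Systems with Multi-Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how accurately a multi-participant ARX system of autoregressive order $p\ge2$ can be identified from one-way messages under pure differential privacy. The privacy indexes are fixed, the input gains are bounded, the model is identifiable, and the inputs and noises are independent and sub-Gaussian, with inputs of unit variance. Let $\mu=\lfloor p/2\rfloor$. If privacy must hold on all trajectories of all systems whose poles have modulus at most $1-\gamma$, then the minimax error after $T$ steps is of order
$$
\big(T^{1/(2\mu)}+T\gamma^{2\mu-1}\big)^{-1/2}.
$$
Thus, when only asymptotic stability is known, the rate is $T^{-1/(4\mu)}$ rather than $T^{-1/2}$. In that case no linear output filter followed by Laplacian noise permits consistent estimation. A nonlinear algorithm attains the rate $T^{-1/(4\mu)}$, and remains private with the same accuracy for marginally stable and explosive systems. If the output participant may read the privatized inputs, then the rate $T^{-1/2}$ is recovered up to logarithms.

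## I. Introduction

The inputs and the output of a dynamic system are often held by different participants, who wish to identify the system without disclosing their records. Differential privacy [2] asks that a small change in one participant's records be hard to detect. In a dynamic system such a change spreads to all later outputs, in a way determined by the poles. But the poles are among the quantities to be identified. The privacy mechanism must therefore be designed for a whole class of systems, and it is important to know what this costs.

Tan, Wang and Zhang [1] studied this setting for ARX systems with multi-participants (MP-ARX systems). Each participant adds Laplacian noise to its samples, and a data center runs recursive least squares. They proved privacy for asymptotically stable systems, with a noise scale that depends on the unknown poles. They also showed that their algorithm is not private without asymptotic stability. Their estimate is biased in general, and they asked whether the bias can be removed while every participant is protected.

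Private filtering with a known model was developed in [3]. Private estimation of stable vector autoregressions, with each client holding its own series, was studied in [4]. The closest minimax results concern independent records split between two servers [5], [6], and locally private stationary Gaussian series [7], [8]. There an adjacent change affects a single record. For a fixed privacy level, a parameter of fixed dimension is then estimated at the rate $T^{-1/2}$ up to logarithms, with or without interaction. We show that unknown dynamics change the exponent of $T$ itself.

The main contributions, for $p\ge2$ and bounded input gains, are as follows.

- A lower bound is proved for all one-way protocols, with explicit dependence on the order and the stability margin (Theorem 5). It applies even when the true poles have modulus $1/2$ and all signals are Gaussian.
- Under Assumptions 1 and 2 (independent sub-Gaussian signals and identifiability), the bound is attained within a factor $\ln^4T$, uniformly in the margin (Corollary 1). The algorithm for an unknown margin is private and strongly consistent wherever the poles lie.
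- If privacy is required for all stable systems, then one-way protocols that add Laplacian noise to linear functions of the output cannot be consistent (Corollary 2).
- Under Assumptions 1 and 2, feedback to the output participant restores the exponent $1/2$ (Theorem 6).

Section II formulates the problem. Section III gives the algorithms, their analysis and the lower bound. Section IV contains two examples, and Section V concludes.

*Notation:* Signals are indexed by the integers and vanish at negative times, and $z$ is the backward shift. A polynomial or power series is identified with its coefficient sequence, whose $\ell_1$ and $\ell_2$ norms are $\|\cdot\|_1$ and $\|\cdot\|$. For $c\in\mathbb C$, $c^*$ is the conjugate and $|c|_1=|\mathrm{Re}\,c|+|\mathrm{Im}\,c|$. $\mathcal Q_d$ is the set of polynomials of degree at most $d$ with nonnegative coefficients summing to one. $\mathrm{Lap}(b)$ is the centered Laplacian law of scale $b$, and $I(\cdot\,;\cdot)$ is mutual information in nats.

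## II. Problem formulation

Consider the MP-ARX system
$$
A(z)y=x,\qquad x=\sum_{i=1}^mB_i(z)u_i+w,\qquad w_0=0, \tag{1}
$$
where
$$
A(z)=1-\sum_{h=1}^pa_hz^h=\prod_{h=1}^p(1-\alpha_hz),\qquad B_i(z)=\sum_{h=1}^{q_i}b_{i,h}z^h .
$$
The orders $p\ge2$ and $q_i\ge1$ are known, and $m\ge1$. Put $\mu=\lfloor p/2\rfloor$ and $q=\max_iq_i$. The unknown real coefficients form the vector $\theta$, and the $\alpha_h$ are the poles. We write $G_i=B_i/A$, and $A_\vartheta,B_{i,\vartheta}$ for the polynomials of another vector $\vartheta$.

Fix a known $L\ge1$ and define
$$
\Theta=\{\theta:\max_i\|B_i\|_1\le L\},\qquad
\Theta_\gamma=\{\theta\in\Theta:\max_h|\alpha_h|\le1-\gamma\},\quad 0<\gamma\le\tfrac12 .
$$
The set $\Theta_0=\bigcup_{\gamma>0}\Theta_\gamma$ consists of all asymptotically stable systems in $\Theta$. The set $\Theta$ places no restriction on $A$.

Participant $\mathcal P_0$ observes $y$, and Participant $\mathcal P_i$ observes $u_i$. A *protocol* specifies the causal, randomized messages of the participants, without using the true $\theta$. Random seeds are independent of the data and of one another, and any shared seed is part of the transcript. The protocol is *one-way* if each participant's messages depend only on its own signal and on seeds, as in [1].

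From the transcript up to time $T$, the data center forms an estimate $\theta_T$. Its *risk* is $\mathbb E\min\{1,\|\theta_T-\theta\|\}$.

## III. Main result

### A. Algorithms

Let $\varepsilon,\delta>0$ be the privacy indexes, and put $\Delta=\max\{2^p,L\}\delta$ and $J=4\mu+1$. In all our algorithms $\mathcal P_i$, $i\ge1$, acts as in [1] and sends
$$
\bar u_{i,k}=u_{i,k}+\xi_{i,k},\qquad \xi_{i,k}\sim\mathrm{Lap}(2\delta/\varepsilon).
$$
All Laplacian variables below are independent.

For positive integers $n,N$ and $0\le j<N$, define
$$
\omega_j=\frac\pi3+\frac{\pi j}{3N},\qquad z_j=e^{-\mathrm i\omega_j},\qquad (S_jv)_t=n^{-1/2}\sum_{k\le t}v_kz_j^k .
$$
For every polynomial $P$,
$$
S_j\big(P(z)v\big)=P(z_jz)\,S_jv. \tag{2}
$$
For $\tau>0$ and a real sequence $f$ on a window $[t_0,t_0+N]$, let
$$
F_\tau(f)=\min\Big\{\tau,\ \min_{0\le d\le N}\ \min_{Q\in\mathcal Q_d}\Big[\frac{2\tau d}{N}+\max\Big(-\tau,\max_{t_0+d\le t\le t_0+N}(Q(z)f)_t\Big)\Big]\Big\}. \tag{3}
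$$
This number lies in $[-\tau,\tau]$ and is computed by $N+1$ linear programs. For a constant sequence, it is that constant clipped to $[-\tau,\tau]$. For complex $f$, put $F_\tau(f)=F_\tau(\mathrm{Re}f)+\mathrm iF_\tau(\mathrm{Im}f)$.

**Algorithm 1 (no knowledge of the poles).** At time $n=2^s$, $s\ge1$, set $N=J\lceil n^{1/(2\mu)}\rceil$ and use the window $[n-N,n]$. Participant $\mathcal P_0$ sends
$$
Y_j=F_s(S_jy)+\nu_j,\qquad 0\le j<N .
$$
The real and imaginary parts of $\nu_j$ are $\mathrm{Lap}(\beta_s)$, where
$$
\beta_s=4p\,s(s+1)(3+\ln N)c_s/\varepsilon,\qquad c_s=3^p(8J)^\mu\Delta+8ps .
$$

**Algorithm 2 (known margin $\gamma>0$).** Put
$$
l=\lceil1/\gamma\rceil,\qquad \Gamma(z)=(1-z^2)^p,\qquad \Lambda=26\cdot4^p\gamma^{1-\mu}\sqrt l\,(2+\ln l).
$$
Let $H$ act on each block $\{rl+1,\dots,rl+l\}$, $r\ge0$, by the Hartley matrix, whose entries are $l^{-1/2}[\cos(2\pi ab/l)+\sin(2\pi ab/l)]$, $0\le a,b<l$. This matrix is symmetric and orthogonal. Participant $\mathcal P_0$ sends
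$$
\bar y=\Gamma(z)y+H\eta,\qquad \eta_k\sim\mathrm{Lap}(2\Delta\Lambda/\varepsilon),\quad k\ge1 .
$$
The noise of a block is drawn in advance. At each time $n$, the data center sets $N=Jn$ and $Y_j=(S_j\bar y)_n/\Gamma(z_j)$.

**Estimate (both algorithms).** The data center uses the latest available $n\le T$ and computes $\hat G_{ij}=Y_j\,(S_j\bar u_i)_n^*$. It divides the indices into $J$ groups of $N/J$ consecutive indices. For a group $\mathcal I$, let
$$
\Psi_{i,t}(\vartheta)=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}z_j^{-t}\big[A_\vartheta(z_j)\hat G_{ij}-B_{i,\vartheta}(z_j)\big],\qquad 1\le i\le m,\quad -p\le t\le p+q. \tag{4}
$$
Let $\theta^{\mathcal I}$ be the minimum-norm real minimizer of $\|\Psi(\vartheta)\|^2$, a linear least-squares problem. The estimate $\theta_T$ is the coordinatewise median of the $J$ vectors $\theta^{\mathcal I}$.

**Remark 1.** Releasing a few noisy Fourier coefficients goes back to [9]. The minimum over averages in (3) is a finite version of the sublinear functional used for Banach limits [10], and the degree penalty is in the spirit of Lipschitz extensions in differential privacy [11]. The estimate combines instrumental variables with the usual median-of-groups device.

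### B. Privacy analysis

**Definition 1 ($\delta$-adjacency).** Consider two solutions $(y,u,w)$ and $(y',u',w')$ of (1) with the same $\theta$.

- They are $\delta$-adjacent for $\mathcal P_0$ if $u'=u$ and, for some $T_1$, $\sum_{k\le T_1}|y_k'-y_k|\le\delta$ and $w_k'=w_k$ for $k>T_1$.
- They are $\delta$-adjacent for $\mathcal P_i$ if the noise and the other inputs agree, and $u_i'-u_i$ is finitely supported with $\|u_i'-u_i\|_1\le\delta$.

**Definition 2.** A protocol is $\varepsilon$-differentially private on a class of systems if, for every system in the class, every $\delta$-adjacent pair for any participant, and every finite horizon, the two transcript laws satisfy $\mathbb P(D)\le e^\varepsilon\mathbb P'(D)$ for all events $D$.

For a single system, this is the guarantee established in the proofs of Theorems 1 and 2 of [1]. It does not rely on any law of the inputs or the system noise.

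Let $\varphi_{h,j}=|\arg(\alpha_hz_j)|\in[0,\pi]$, with $\varphi_{h,j}=\pi$ if $\alpha_h=0$. Put
$$
k_j=\min\Big\{N,\Big\lfloor\frac{3N}{\pi}\min_h\varphi_{h,j}\Big\rfloor\Big\},\qquad \mathcal M=\prod_h\max\{1,|\alpha_h|\}.
$$
The next lemma is a quantitative form of the classical fact that a polynomial without nonnegative zeros has a multiple with nonnegative coefficients [12]. The degree bound depends only on the angles of the poles, which is why stability is not needed.

**Lemma 1.** For every real $A$ as in (1),
$$
\sum_{j=0}^{N-1}\frac1{\max\{k_j,1\}}\le p(3+\ln N). \tag{5}
$$
If $k_j\ge1$, then there are an integer $d\le4pN/k_j$, a polynomial $Q_j\in\mathcal Q_d$ and a polynomial $R_j$ such that
$$
Q_j(z)=R_j(z)A(z_jz),\qquad \|R_j\|_1\le3^p(4N/k_j)^\mu/\mathcal M. \tag{6}
$$

**Proof.** At most $\mu$ poles lie in the open upper half-plane, and all other poles have $\varphi_{h,j}\ge\pi/3$. Hence each value in $\{0,\dots,N-1\}$ is taken by at most $2\mu$ of the $k_j$. The sum in (5) is therefore at most $2\mu(2+\ln N)+1$, which gives (5).

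Suppose $k_j\ge1$. Fix $h$, and put $\zeta=\alpha_hz_j$ and $d_h=\lceil\pi/\varphi_{h,j}\rceil$. If $\zeta\ne0$, then the arguments of $1,\zeta^{-1},\dots,\zeta^{-d_h}$ advance in steps of size at most $\pi$ through a total angle of at least $\pi$. These points lie in no open half-plane bounded by a line through $0$, so their convex hull contains $0$. Thus some $Q=\sum_a c_az^a\in\mathcal Q_{d_h}$ vanishes at $1/\zeta$.

Write $Q=(1-\zeta z)R$. For $0\le k<d_h$, the $k$th coefficient of $R$ equals
$$
\sum_{a\le k}c_a\zeta^{k-a}=-\sum_{a>k}c_a\zeta^{k-a}.
$$
Use the left side if $|\zeta|\le1$ and the right side otherwise. This gives $\|R\|_1\le d_h/\max\{1,|\zeta|\}$. If $\zeta=0$, take $Q=R=1$.

Now multiply over $h$. Every $d_h$ is at most $4N/k_j$, and all but at most $\mu$ of them are at most $3$. This proves (6). ∎

**Lemma 2.** Let $Q_0\in\mathcal Q_{d_0}$, and suppose $|(Q_0g)_t|\le\rho$ for $t_0+d_0\le t\le t_0+N$, where $\rho\ge0$. Then, for every $f$, the real and imaginary parts of $F_\tau(f+g)-F_\tau(f)$ have modulus at most $\rho+2\tau d_0/N$.

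**Proof.** It suffices to treat real sequences. By symmetry, it suffices to show
$$
F_\tau(f+g)\le F_\tau(f)+\rho+2\tau d_0/N .
$$
This is clear if $F_\tau(f)=\tau$. Otherwise, let $(d,Q)$ attain the minimum in (3) for $f$.

If $d+d_0>N$, then $F_\tau(f)+2\tau d_0/N\ge-\tau+2\tau(d+d_0)/N>\tau$, and we are done.

If $d+d_0\le N$, use $(d+d_0,QQ_0)$ for $f+g$. For $t\ge t_0+d+d_0$ in the window, $(QQ_0f)_t$ is an average of values $(Qf)_{t'}$ with $t_0+d\le t'\le t$. Likewise, $(QQ_0g)_t$ is an average of values $(Q_0g)_{t'}$ with $t_0+d_0\le t'\le t$. So the maximum in (3) increases by at most $\rho$, and the penalty increases by $2\tau d_0/N$. ∎

**Theorem 1 (Privacy for arbitrary poles).** Algorithm 1 is $\varepsilon$-differentially private on $\Theta$.

**Proof.** Let $v=y'-y$ for an adjacent pair. For $\mathcal P_0$, the sequence $Av$ vanishes after $T_1$, so $\|Av\|_1\le\|A\|_1\delta\le2^p\mathcal M\delta$. For $\mathcal P_i$, $\|Av\|_1\le L\delta$. In both cases,
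$$
\|Av\|_1\le\mathcal M\Delta. \tag{7}
$$
Consider stage $s$ and an index with $k_j\ge1$. By (2), (6), (7) and $N\le2Jn^{1/(2\mu)}$,
$$
|(Q_jS_jv)_t|=|(R_jS_jAv)_t|\le3^p(4N/k_j)^\mu n^{-1/2}\Delta\le3^p(8J)^\mu\Delta/k_j .
$$
By Lemma 2, the real and imaginary parts of $F_s(S_jy)$ each change by at most $c_s/k_j$. If $k_j=0$, they each change by at most $2s\le c_s$.

By (5), the total $\ell_1$ change is at most $2pc_s(3+\ln N)$. The log-likelihood ratio of stage $s$ is therefore at most $\varepsilon/(2s(s+1))$, and these bounds sum to $\varepsilon/2$. The messages $\bar u_i$ contribute at most a further $\varepsilon/2$. ∎

**Lemma 3.** If $\theta\in\Theta_\gamma$, $\gamma>0$, then $\|H(z^t\Gamma/A)\|_1\le\Lambda$ for all $t\ge1$. In particular, $\|\Gamma/A\|\le\Lambda$.

**Proof.** For $0\le a<1$, $\|(1-z)/(1-az)\|_1=2$. Hence $\|(1-z^2)/(1-\alpha z)\|_1\le4$ for a real pole $\alpha$. For a conjugate pair,
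$$
\frac{1-z^2}{(1-\alpha z)(1-\alpha^*z)}=\frac{1-z^2}{1-|\alpha|^2z^2}\,E_\alpha,\qquad E_\alpha=\frac1{1-\alpha z}+\frac1{1-\alpha^*z}-1 .
$$
The two factors on the right have $\ell_1$ norms $2$ and at most $2/\gamma$.

Suppose there are $\mu'\ge1$ conjugate pairs, and set one factor $E_\alpha$ aside. Then $\Gamma/A=VE_\alpha$ with
$$
\|V\|_1\le 2^{\mu'}\,4^{p-2\mu'}\,2^{\mu'}(2/\gamma)^{\mu'-1}\le4^p\gamma^{1-\mu}.
$$
If there is no pair, the last bound holds with $E_0=1$.

Next consider $z^t/(1-\alpha z)$, $|\alpha|\le1-\gamma$, on a block where its first nonzero entry has modulus $a$. Its unitary discrete Fourier coefficient at frequency $\omega$ has modulus at most
$$
a\,l^{-1/2}\min\{l,\,2/|1-\alpha e^{-\mathrm i\omega}|\}.
$$
We have $|1-re^{\mathrm i\varphi}|\ge|\varphi|/\pi$ for $0\le r\le1$ and $|\varphi|\le\pi$. For each integer $k\ge0$, at most two Fourier frequencies have angular distance from $\alpha$ in $[2\pi k/l,2\pi(k+1)/l)$. So the Fourier coefficients of the block have $\ell_1$ norm at most $2a\sqrt l(2+\ln l)$.

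Since $(1-\gamma)^l\le e^{-1}$, the values $a$ sum over the blocks to less than $3$. The series $E_\alpha$ has three such terms. For a real sequence, each Hartley coefficient has modulus at most $\sqrt2$ times that of the Fourier coefficient. Hence $\|H(z^tE_\alpha)\|_1\le26\sqrt l(2+\ln l)$, and the triangle inequality gives the first claim. The second follows because $H$ is orthogonal. ∎

**Theorem 2 (Privacy for a known margin).** For $0<\gamma\le1/2$, Algorithm 2 is $\varepsilon$-differentially private on $\Theta_\gamma$.

**Proof.** Extend the horizon to a multiple of $l$. Observing $\bar y$ is then equivalent to observing $H\Gamma y+\eta$. Here $\mathcal M=1$, so (7) and Lemma 3 give $\|H\Gamma v\|_1\le\Lambda\|Av\|_1\le\Lambda\Delta$. Thus $\bar y$ and the privatized inputs each contribute at most $\varepsilon/2$. ∎

### C. Performance analysis

**Assumption 1.** The variables $u_{i,k}$ ($k\ge0$) and $w_k$ ($k\ge1$) are independent, and $\mathbb Eu_{i,k}^2=1$. For a fixed $\sigma\ge1$, each of them, say $X$, satisfies $\mathbb Ee^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$. Their laws are otherwise unknown.

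**Assumption 2.** The true $\theta$ lies in a compact set $\mathcal K\subset\Theta$. At each point of $\mathcal K$, the polynomials $A,B_1,\dots,B_m$ have no common zero, and $(a_p,b_{1,q_1},\dots,b_{m,q_m})\ne0$.

Assumption 1 is more restrictive than the adapted-regressor setting of [1]. Assumption 2 says that the transfer functions $G_i$ determine $\theta$. The algorithms use neither $\sigma$ nor $\mathcal K$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the orders, $m,L,\varepsilon,\delta,\sigma$ and $\mathcal K$. They do not depend on $T$ or $\gamma$.

Call a group $\mathcal I$ *good* if $\varphi_{h,j}\ge\pi/(6J)$ for all $h$ and all $j\in\mathcal I$. Each pole in the open upper half-plane spoils at most two groups, and the other poles spoil none. So at least $2\mu+1$ of the $4\mu+1$ groups are good.

If $N\ge2J$, then $k_j\ge N/(4J)$ in a good group. By Lemma 1, in such a group
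$$
\deg Q_j\le C,\qquad \|R_j\|_1\le C,\qquad |A(z_j)|^{-1}=|R_j(1)|\le C. \tag{8}
$$
For these indices, put $X_j=(S_jx)_n/A(z_j)$.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let $2J\le N\le Jn$. Suppose that in every good group
$$
Y_j=X_j+\chi_j+\nu_j,\qquad \mathbb E|\chi_j|^2\le\rho^2 .
$$
Suppose also that $\nu$ is independent of $(u,w,\xi)$, and that $\mathbb E|\sum_ja_j\nu_j|^2\le b^2\sum_j|a_j|^2$ for all complex $a_j$. Then the risk is at most $C(\rho+(1+b)/\sqrt N)$.

**Proof.** The risk is at most one, so we may assume that $N$ exceeds a suitable constant. Fix a good group $\mathcal I$.

1) Put $\tilde A=A_\vartheta-A$, $\tilde B_i=B_{i,\vartheta}-B_i$ and $D_i=\tilde AB_i-A\tilde B_i$. If all $D_i$ vanish, then coprimeness gives a polynomial $P$ with $\tilde A=PA$ and $\tilde B_i=PB_i$. One of $A,B_1,\dots,B_m$ has full degree, so $P$ is constant. Since $\tilde A(0)=0$, $P=0$. By linearity and compactness of $\mathcal K$,
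$$
\max_i\|D_i\|\ge c\|\vartheta-\theta\|. \tag{9}
$$
The integral of $|D|^2$ over an arc is a positive definite form on polynomials of degree at most $p+q$. By convergence of Riemann sums, for all such $D$,
$$
|\mathcal I|^{-1}\sum_{j\in\mathcal I}|D(z_j)|^2\ge c\|D\|^2. \tag{10}
$$
Let $\Psi^\circ$ be (4) with $\hat G_{ij}$ replaced by $G_i(z_j)$. Write $A(z)D_i(1/z)=\sum_{t=-p}^{p+q}a'_tz^{-t}$. Then $\|a'\|\le C\|D_i\|$ and
$$
\sum_ta'_t\Psi^\circ_{i,t}(\vartheta)=|\mathcal I|^{-1}\sum_{j\in\mathcal I}|D_i(z_j)|^2 .
$$
With (9), (10) and the Cauchy–Schwarz inequality, this gives $\|\Psi^\circ(\vartheta)\|\ge c\|\vartheta-\theta\|$. Also $\Psi^\circ(\theta)=0$.

2) Define
$$
\mathcal E=\max_{i,\ |t|\le2p+q}\Big||\mathcal I|^{-1}\sum_{j\in\mathcal I}z_j^t\big(\hat G_{ij}-G_i(z_j)\big)\Big|,
$$
and write $U_{ij}=(S_j\bar u_i)_n$. Independence gives
$$
\mathbb E|U_{ij}|^2\le C,\qquad \mathbb E[(S_jx)_nU_{ij}^*]=B_i(z_j)+O(1/n).
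$$
The $z_j$ are distinct $6N$th roots of unity. Extend the matrix $(n^{-1/2}z_j^k)_{j,\,0\le k\le n}$ until its number of columns is a multiple of $6N$. Its rows become orthogonal, which shows that its operator norm is at most $\sqrt{1+6J}$.

Consequently, $|\mathcal I|^{-1}\sum_jz_j^tX_jU_{ij}^*$ is a quadratic form in $(u,w,\xi)$ whose matrix has rank at most $|\mathcal I|$ and operator norm at most $C/|\mathcal I|$. For independent centered variables with bounded fourth moments, the variance of a quadratic form is at most a constant times its squared Frobenius norm. Here that is at most $C/N$.

The terms involving $\chi_j$ contribute at most $C\rho$ in expectation, by the Cauchy–Schwarz inequality. Those involving $\nu_j$ contribute at most $Cb/\sqrt N$, by conditioning on the $U_{ij}$. Hence $\mathbb E\mathcal E\le C(\rho+(1+b)/\sqrt N)$.

3) We have $\|\Psi(\vartheta)-\Psi^\circ(\vartheta)\|\le C\mathcal E(1+\|\vartheta\|)$ and $\|\Psi(\theta^{\mathcal I})\|\le\|\Psi(\theta)\|$. By step 1,
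$$
\|\theta^{\mathcal I}-\theta\|\le C\mathcal E\,(1+\|\theta^{\mathcal I}-\theta\|),
$$
so $\min\{1,\|\theta^{\mathcal I}-\theta\|\}\le C\mathcal E$. The good groups form a majority, so the error of the median is at most the sum of their errors. ∎

**Theorem 3.** Under Assumptions 1 and 2, with no stability condition, the risk of Algorithm 1 is at most $CT^{-1/(4\mu)}\ln^4T$ for $T\ge2$. Moreover,
$$
\|\theta_T-\theta\|=O(T^{-1/(4\mu)}\ln^6T)\quad\text{a.s.}
$$

**Proof.** Let $j$ be in a good group, and regard $X_j$ as a constant sequence. By (2) and $R_j(1)A(z_j)=1$,
$$
Q_j(S_jy-X_j)=R_j\big(S_jx-(S_jx)_n\big).
$$
Lemma 2 and (8) give
$$
|F_s(S_jy)-F_s(X_j)|\le C\max_{n-N\le t\le n}|(S_jx)_t-(S_jx)_n|+Cs/N .
$$
The sequence $x$ is a sum of boundedly many sequences, each with independent centered terms. Apply Doob's inequality to each, summing backward from $n$. The maximum above then has second moment at most $CN/n\le C/N$.

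The variable $X_j$ is sub-Gaussian with a bounded constant, so $\mathbb E|F_s(X_j)-X_j|^2\le Ce^{-cs^2}\le C/N$. Also $s/N\le C/\sqrt N$.

Thus Lemma 4 applies with $\rho=C/\sqrt N$ and $b=2\beta_s\le Cs^4$. Since $n>T/2$, the risk bound follows. By Markov's inequality, the truncated error at stage $s$ exceeds $s^6/\sqrt N$ with probability at most $C/s^2$. The Borel–Cantelli lemma completes the proof. ∎

**Theorem 4.** Under Assumptions 1 and 2, if $\theta\in\Theta_\gamma$ with $\gamma>0$, then for $T\ge2$ the risk of Algorithm 2 is at most
$$
C\,(T\gamma^{2\mu-1})^{-1/2}\ln(e/\gamma).
$$

**Proof.** Here $n=T$ and $|\Gamma(z_j)|\ge1$. Put $\nu_j=(S_jH\eta)_n/\Gamma(z_j)$. The entries of $H\eta$ are uncorrelated with variance at most $C\Lambda^2$. The operator norm bound in the proof of Lemma 4 therefore allows $b=C\Lambda$.

Let $\tilde y=\Gamma y$. Then $A\tilde y=\Gamma x$, and $\mathbb E\tilde y_k^2\le C\|\Gamma/A\|^2\le C\Lambda^2$. For any polynomial $P$ and sequence $v$, (2) gives
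$$
|(S_jPv)_n-P(z_j)(S_jv)_n|\le n^{-1/2}\|P\|_1\sum_{0\le k<\deg P}|v_{n-k}| .
$$
Apply this to both sides of $A\tilde y=\Gamma x$ and use (8). In a good group, $\chi_j=(S_j\tilde y)_n/\Gamma(z_j)-X_j$ has second moment at most $C\Lambda^2/n$. Lemma 4 bounds the risk by $C\Lambda/\sqrt T$. ∎

### D. Optimal performance with guaranteed differential privacy

We now show that no one-way protocol improves on these rates beyond logarithmic factors. The idea is that $\mathcal P_0$ must hide a possible resonance at every frequency, whether or not the true system has one. This limits the information released about each narrow frequency band, however many samples the band contains.

Bounding mutual information by differential privacy follows [13], [14]. The passage from information to correlation estimation, including the use of a common Gaussian component, follows [15]. We use the standard fact that $I(X;M)$ is the supremum of the mutual informations between $X$ and finite-valued functions of $M$.

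**Lemma 5.** Let $X$ be a standard Gaussian vector of any dimension. Suppose a channel satisfies $\mathbb P(M\in D\mid x)\le e^{a}\mathbb P(M\in D\mid x')$ whenever $\|x-x'\|\le1$. Then $I(X;M)\le5a^2$.

**Proof.** We may assume that $M$ is finite-valued. Fix a value of positive probability, and let $g(x)$ be the logarithm of its conditional probability. Chaining gives $|g(x)-g(x')|\le a(1+\|x-x'\|)$. Hence
$$
\tilde g(x)=\inf_{x'}\{g(x')+a\|x-x'\|\}
$$
is $a$-Lipschitz, and $0\le g-\tilde g\le a$.

By Gaussian concentration and Hoeffding's lemma [16], the centered moment generating functions of $\tilde g$ and $g-\tilde g$ at $t$ are at most $e^{t^2a^2/2}$ and $e^{t^2a^2/8}$. The Cauchy–Schwarz inequality gives $\mathbb Ee^{2(g-\mathbb Eg)}\le e^{5a^2}$.

The posterior of $X$ has density $e^g/\mathbb Ee^g$ relative to the prior. By two applications of Jensen's inequality, its Kullback–Leibler divergence from the prior is at most
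$$
\ln\frac{\mathbb Ee^{2g}}{(\mathbb Ee^g)^2}\le\ln\mathbb Ee^{2(g-\mathbb Eg)}\le5a^2 .
$$
Averaging over the values of $M$ proves the lemma. ∎

Let $A_0(z)=1-(z/2)^p$. Its poles have modulus $1/2$, and $\|1/A_0\|_1\le2$.

**Lemma 6.** Consider a one-way protocol that is $\varepsilon$-differentially private on $\Theta_\gamma$, $0\le\gamma\le1/2$. Let $M$ consist of the shared seed and the messages of $\mathcal P_0$ up to time $T$. Suppose $A_0y=a+X/\sqrt2$ on $[1,T]$, where $a$ is a fixed vector and $X$ is standard Gaussian. Then, for all integers $1\le N\le l$ with $\gamma\le1/N$,
$$
I(X;M)\le5\kappa^2\varepsilon^2N\lceil T/l\rceil,\qquad
\kappa=\Big\lceil\frac{C_p}{\delta}\big(\sqrt l\,N^{-\mu}+N^{-1/2}\big)\Big\rceil, \tag{11}
$$
where $C_p=14\mu6^\mu$.

**Proof.** 1) Append independent Gaussian coordinates to $X$, so that time splits into $\lceil T/l\rceil$ segments of length $l$. Partition $[0,\pi]$ into $N$ intervals of equal length. For each segment and each interval, consider the real vectors supported on the segment whose discrete Fourier frequencies $\omega\in(-\pi,\pi]$ have $|\omega|$ in the interval. These $N\lceil T/l\rceil$ subspaces form an orthogonal decomposition.

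2) Let $v$ belong to one subspace, with $\|v\|\le1$. It has at most $l/N+2\le3l/N$ nonzero Fourier coefficients, so $\max_k|v_k|\le\sqrt{3/N}$. Let $\psi$ be the midpoint of its interval, and put
$$
A_\psi(z)=(1-\alpha z)^\mu(1-\alpha^*z)^\mu,\qquad \alpha=(1-1/N)e^{\mathrm i\psi}.
$$
At the frequencies of $v$, $|A_\psi|\le[2(1/N+\pi/(2N))]^\mu\le(6/N)^\mu$. So the circular convolution of $A_\psi$ and $v$ on the segment has $\ell_1$ norm at most $\sqrt l(6/N)^\mu$. The ordinary convolution differs from it at no more than $4\mu$ times, and $\|A_\psi\|_1\le4^\mu$. Hence
$$
\|A_\psi A_0^{-1}v\|_1\le2\big[\sqrt l\,(6/N)^\mu+4\mu\,4^\mu\sqrt{3/N}\big]\le\kappa\delta. \tag{12}
$$

3) The system $A_\psi y=zu_1$ belongs to $\Theta_\gamma$. With $w=0$, it generates any prescribed output on $[1,T]$ from a suitable input. By (12), changing that output by $A_0^{-1}v/\sqrt2$ takes at most $\kappa$ successive $\delta$-adjacent changes of $u_1$.

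The protocol is one-way, so the conditional law of $M$ depends only on $y_1,\dots,y_T$, and not on the system that produced them. Thus replacing $X$ by $X+v$ changes the conditional probabilities of $M$ by a factor of at most $e^{\kappa\varepsilon}$.

4) Let $X^{(b)}$ be the independent components of $X$ in the subspaces. The chain rule and independence give
$$
I(X;M)\le\sum_bI\big(X^{(b)};M\,\big|\,(X^{(b')})_{b'\ne b}\big).
$$
By Lemma 5, each term is at most $5\kappa^2\varepsilon^2$. ∎

Let $\mathcal K_0$ consist of the systems with $A=A_0$, $B_1=bz$, $1/2\le b\le3/4$, and $B_i=0$ for $i\ge2$. This set lies in $\Theta_{1/2}$ and satisfies Assumption 2. Put
$$
e(T,\gamma)=\big(T^{1/(2\mu)}+T\gamma^{2\mu-1}\big)^{-1/2}.
$$

**Theorem 5 (Lower bound).** Let $T\ge1$ and $0\le\gamma\le1/2$. Consider any one-way protocol that is $\varepsilon$-differentially private on $\Theta_\gamma$, and any estimate $\theta_T$. There are $\theta\in\mathcal K_0$ and Gaussian signals satisfying Assumption 1 such that
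$$
\mathbb E\min\{1,\|\theta_T-\theta\|\}\ge c\min\{1,\,e(T,\gamma)/\varepsilon\},
$$
where $c>0$ depends only on $p$ and $\delta$.

**Proof.** Let $I_*$ be the bound in (11) for an admissible pair $(N,l)$, and put $r=\min\{1/2,(2I_*)^{-1/2}\}$.

For $\varrho\in\{0,r\}$, let $(X_k,U_k)$ be independent pairs of jointly Gaussian standard variables with correlation $\varrho$. Let $Z_k$ be further independent standard Gaussians, and set
$$
(A_0y)_k=(Z_k+X_k)/\sqrt2,\qquad u_{1,k-1}=(Z_k+U_k)/\sqrt2 .
$$
Take the other inputs to be independent standard Gaussians. This is the system in $\mathcal K_0$ with $b=(1+\varrho)/2$ and independent noise $w_k\sim N(0,1-b^2)$.

Let $P_\varrho$ be the law of $(M,Z,U)$ up to time $T$. The estimate is a function of this triple and of independent randomness whose law does not depend on $\varrho$.

The laws of $(M,Z)$ and of $U$ do not depend on $\varrho$, and the two are independent under $P_0$. Hence the divergence of $P_r$ from $P_0$ equals $I(M;U\mid Z)$, computed under $\varrho=r$. We claim that
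$$
I(M;U\mid Z)\le r^2I(M;X\mid Z). \tag{13}
$$
To see this, fix $Z$ and take $M$ finite-valued. Write $U=rX+\sqrt{1-r^2}\,W$, with $W$ standard Gaussian and independent of $(X,M)$. Lieb's form of the entropy power inequality [17] states that, for independent vectors with finite differential entropies,
$$
\mathsf h(rV+\sqrt{1-r^2}\,W)\ge r^2\mathsf h(V)+(1-r^2)\mathsf h(W).
$$
Applied conditionally on $M$, it gives $\mathsf h(U\mid M)\ge r^2\mathsf h(X\mid M)+(1-r^2)\mathsf h(W)$. Since $U$, $X$ and $W$ have the same entropy, (13) follows.

By Lemma 6, the divergence is at most $r^2I_*\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $b$ differ by $r/2$. So, under one hypothesis, the error is at least $r/4$ with probability at least $1/4$, and the risk is at least
$$
\tfrac1{16}\min\{1/2,(2I_*)^{-1/2}\}. \tag{14}
$$

Finally, take $N=\lfloor\min\{T^{1/(2\mu)},1/\gamma\}\rfloor$ and $l=N^{2\mu}\le T$, with $1/0=\infty$. Then $\kappa\le\lceil2C_p/\delta\rceil$ and
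$$
N\lceil T/l\rceil\le2TN^{1-2\mu}\le4^\mu\max\{T^{1/(2\mu)},\,T\gamma^{2\mu-1}\}.
$$
Substitution in (14) proves the theorem. ∎

**Remark 2.** For $m\ge2$, a bound of the same order holds even if the noise law is disclosed. Take $A=A_0$, $B_1=z$, $B_2=\pm rz/\sqrt2$ and $w_k\sim N(0,(1-r^2)/2)$, and condition on $u_1$. By the same argument, both laws have divergence at most $r^2I_*$ from the law under which $M$ and $u_2$ are conditionally independent. Halving the value of $r$ used above makes their total variation distance at most $1/2$.

**Corollary 1 (Minimax error).** Let $\mathcal K\supset\mathcal K_0$ satisfy Assumption 2. Consider one-way protocols that are $\varepsilon$-differentially private on $\Theta_\gamma$. Let $\mathcal R(T,\gamma)$ be the infimum, over these protocols and all estimates, of the worst risk over $\theta\in\mathcal K\cap\Theta_\gamma$ and the laws in Assumption 1. Then, for all $T\ge2$ and $0\le\gamma\le1/2$,
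$$
c\,e(T,\gamma)\le\mathcal R(T,\gamma)\le C\,e(T,\gamma)\ln^4T .
$$
The bounds for $\gamma=0$ also hold when $\Theta_0$ is replaced by $\Theta$.

**Proof.** Theorem 5 gives the lower bounds, since privacy on $\Theta$ implies privacy on $\Theta_0$. If $\gamma\le T^{-1/(2\mu)}$, or if the class is $\Theta$, use Theorems 1 and 3. Otherwise, use Theorems 2 and 4 together with $\ln(e/\gamma)\le1+\ln T$. ∎

The next result shows that Algorithm 1 cannot be replaced by a linear filter with Laplacian noise.

**Corollary 2.** Suppose that, for some $\lambda>0$ and every $\delta>0$, the messages of $\mathcal P_0$ in a one-way protocol, together with the shared seed, are $\lambda\delta$-differentially private on $\Theta_0$ under $\delta$-adjacency. Then no estimate is consistent for all systems in $\mathcal K_0$ and all laws in Assumption 1.

This applies, in particular, to every one-way protocol that is differentially private on $\Theta_0$ and in which $\mathcal P_0$ sends fixed linear functions of $y$ plus independent Laplacian noises of prescribed, possibly time-varying, scales.

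**Proof.** Lemma 6 uses only the privacy of $M$. Apply it with $N=l=T$ and $\delta=2C_p/\sqrt T$. Then $\kappa=1$ and $I_*=20C_p^2\lambda^2$. The two hypotheses in Theorem 5 and the positive bound (14) are now independent of $T$, which excludes consistency.

For the last statement, the supremum of the log-likelihood ratio of such messages is a weighted $\ell_1$ norm of a linear function of $y'-y$. Its supremum over adjacent pairs is therefore proportional to $\delta$. ∎

### E. Performance with feedback

The messages $\bar u_i$ are already exposed to the attacker. Allowing $\mathcal P_0$ to read them removes the dependence of the exponent on the order.

**Theorem 6.** If $\mathcal P_0$ may read the $\bar u_i$, then there is a protocol that is $\varepsilon$-differentially private on $\Theta$ and, under Assumptions 1 and 2, satisfies
$$
\|\theta_T-\theta\|=O\big(T^{-1/2}(\ln T)^{4\mu+12}\big)\quad\text{a.s.}
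$$

**Proof.** 1) *Protocol.* At stage $s$, put $n=2^s$, $N=Js^4$ and $\lambda_s=N^{\mu+3}/\sqrt n$. Let $\hat u_{i,k}$ be $\bar u_{i,k}$ clipped to $[-s^2,s^2]$. Define
$$
v^{(i)}_a=\frac1n\sum_{k=0}^{n-1}\hat u_{i,k}v_{k+a}\quad(a\in\mathbb Z),\qquad (S_{ij}v)_t=\sum_{a=t-q-N}^{t}z_j^av^{(i)}_a .
$$
The maps $S_{ij}$ satisfy (2). Using the window $[q,q+N]$, put
$$
\Phi(\vartheta)=\sum_{i,j}\Big|F_1\Big(\frac{A_\vartheta(z_j)S_{ij}y-B_{i,\vartheta}(z_j)}{\lambda_s}\Big)\Big|_1 .
$$
Let $\mathcal G_s$ be the set of vectors with coordinates in $n^{-1}\mathbb Z\cap[-s,s]$, so that $\ln|\mathcal G_s|\le Cs$. At time $n+q+N$, Participant $\mathcal P_0$ releases $\vartheta\in\mathcal G_s$ with probability proportional to
$$
\exp\Big(-\frac{\varepsilon\,\Phi(\vartheta)}{4s(s+1)C_1(3+\ln N)}\Big),
$$
where $C_1$ is fixed in step 2. This is the exponential mechanism [18]. The estimate $\theta_T$ is the latest release.

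2) *Privacy.* Fix the values of all $\bar u_i$, and let $v$ satisfy (7). For $k_j\ge1$ and $\vartheta\in\mathcal G_s$, (2) and (6) give
$$
\frac{|A_\vartheta(z_j)(Q_jS_{ij}v)_t|}{\lambda_s}\le\frac{(1+ps)\,3^p(4N)^\mu(q+N+1)s^2\Delta}{n\lambda_s}\le\frac{C_0}N,
$$
where $C_0$ depends only on $p,q,\Delta$. By Lemma 2 and (5), $\Phi(\vartheta)$ changes by at most $C_1(3+\ln N)$, with $C_1=2m(C_0+8p^2)$.

So stage $s$ has conditional privacy loss at most $\varepsilon/(2s(s+1))$. Adding these losses and the loss $\varepsilon/2$ of the inputs proves privacy.

3) *Accuracy.* Put $b_{i,a}=0$ for $a\notin[1,q_i]$. Without clipping, $x^{(i)}_a$ has mean $b_{i,a}$ and variance at most $C/n$, by the quadratic-form bound used in Lemma 4. Clipping occurs with probability at most $C2^se^{-cs^2}$. By Markov's inequality, outside events whose probabilities are summable in $s$,
$$
\sum_i\sum_{|a|\le q+N}|x^{(i)}_a-b_{i,a}|\le N^2/\sqrt n .
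$$
Assume this inequality. For $t$ in the window, the sum defining $(S_{ij}x)_t$ includes every $a\in[0,q]$. Hence, for $k_j\ge1$ and on the range required in Lemma 2,
$$
\big|Q_j\big(S_{ij}y-G_i(z_j)\big)\big|=\big|R_j\big(S_{ij}x-B_i(z_j)\big)\big|\le C\lambda_s/N .
$$
With $D_i$ as in Lemma 4, Lemma 2 and (5) give, uniformly on $\mathcal G_s$,
$$
\Phi(\vartheta)=\sum_i\sum_{j:\,k_j\ge1}\Big|F_1\Big(\frac{D_i(z_j)}{\lambda_sA(z_j)}\Big)\Big|_1+O(s). \tag{15}
$$

For large $s$, the grid point nearest to $\theta$ has $\|D_i\|\le C/n$. Since $|A(z_j)|^{-1}\le CN^\mu$ when $k_j\ge1$, its score is $O(s)$.

Now suppose $\|\vartheta-\theta\|\ge C_2\lambda_s$, and choose $i$ attaining the maximum in (9). By (10) and $\max_j|D_i(z_j)|\le C\|D_i\|$, at least $cN$ indices satisfy $|D_i(z_j)|\ge c\|D_i\|$. At most $2\mu$ of them have $k_j=0$. If $C_2$ is large enough, each remaining one contributes at least $1$ to (15). Hence $\Phi(\vartheta)\ge cN-O(s)$.

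For large $s$, the probability of releasing any such $\vartheta$ is therefore at most $\exp(Cs-cs^2/\ln s)$. This is summable, so the error at stage $s$ is $O(\lambda_s)$ almost surely. ∎

## IV. Examples

The following examples are analytical.

**Example 1 (order and margin).** For $p=2$ or $3$, Corollary 1 gives the error $(\sqrt T+\gamma T)^{-1/2}$ up to logarithms. The error decays like $T^{-1/4}$ until $T$ is of order $\gamma^{-2}$, and only then becomes parametric. For $p=4$ or $5$, it decays like $T^{-1/8}$ until $T$ is of order $\gamma^{-4}$.

The noise levels can also be compared. For $A=(1-(1-\gamma)z)^p$, changing $y_1$ by $\delta$ changes the whole output by $\delta\gamma^{-p}$ in $\ell_1$. So the mechanism of [1] needs a noise scale of at least $\delta\gamma^{-p}/\varepsilon$ to be private on $\Theta_\gamma$. The noise of Algorithm 2 has standard deviation $O(\gamma^{1/2-\mu}\ln(e/\gamma))$. For $p=2$, this replaces $\gamma^{-2}$ by $\gamma^{-1/2}\ln(e/\gamma)$.

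**Example 2 (an explosive system).** Consider
$$
y_{k+1}=-4y_{k-1}+u_{1,k}+w_{k+1},
$$
whose poles are $\pm2\mathrm i$. Adjacent outputs can separate like $2^k$, so no constant Laplacian noise scale protects them [1, Theorem 3].

At the frequency $\pi/3$, both rotated poles $\zeta$ satisfy $\zeta^6=-64$. The average $(f_t+64f_{t-6})/65$ therefore removes both growing modes. The minimization (3) includes this average without being told the poles. Algorithm 1 is private for this system, and under Assumption 1 its risk is $O(T^{-1/4}\ln^4T)$. As throughout the paper, exact real arithmetic is assumed.

## V. Conclusions

For MP-ARX systems with $p\ge2$, bounded input gains and fixed privacy indexes, the minimax error of one-way private identification under Assumptions 1 and 2 is $(T^{1/(2\mu)}+T\gamma^{2\mu-1})^{-1/2}$ up to logarithms. Knowing only that the system is stable gives the same exponent as knowing nothing about its poles. The exponent $1/2$ is recovered by a fixed known margin or by feedback to the output participant.

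The logarithmic factors and the sharp dependence on $\varepsilon$ and $\delta$ are not determined here. Closed-loop inputs remain open, as does approximate differential privacy, to which Lemma 5 does not apply.

## References

[1] J. Tan, J. Wang and J.-F. Zhang, "Differentially private recursive least squares estimation for ARX systems with multi-participants," arXiv:2502.20700, 2025.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automat. Control*, vol. 59, 2014.

[4] K. Chen and Q. Zhu, "Private federated learning for high-dimensional time series," arXiv:2604.07135, 2026.

[5] A. Chakraborty, A. Auddy and T. T. Cai, "When data can't meet: Estimating correlation across privacy barriers," *NeurIPS*, 2025.

[6] A. Auddy, T. T. Cai and A. Chakraborty, "Interaction and minimax rates in differentially private vertical federated linear regression," arXiv:2612.06230, 2026.

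[7] Y. Issartel and F. Roueff, "On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy," arXiv:2608.24847, 2026.

[8] Y. Issartel, T. Ly and F. Roueff, "Interaction in private estimation for Gaussian time series: More pain, no gain," arXiv:2612.16890, 2026.

[9] V. Rastogi and S. Nath, "Differentially private aggregation of distributed time-series with transformation and encryption," *SIGMOD*, 2010.

[10] G. G. Lorentz, "A contribution to the theory of divergent sequences," *Acta Math.*, vol. 80, 1948.

[11] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith, "Analyzing graphs with node differential privacy," *TCC*, 2013.

[12] E. Meissner, "Über positive Darstellungen von Polynomen," *Math. Ann.*, vol. 70, 1911.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

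[14] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[15] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Comm. Math. Phys.*, vol. 62, 1978.

[18] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.
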